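# A SHORT PROOF OF THE EIGENVALUE THEOREM FOR A PARALLEL-IN-TIME PRECONDITIONER IN OPTIMAL CONTROL OF WAVE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Liu introduced a parallel-in-time (PinT) block-circulant preconditioner for the implicit leap-frog discretization of a distributed wave control problem. Their main spectral theorem concerns a slightly modified preconditioner. It states that every real eigenvalue of the preconditioned matrix equals one, and it expresses and bounds the modulus of every nonreal eigenvalue by quotients of quadratic forms. We derive the full theorem from one identity, obtained by completing a square. The proof holds for any positive regularization parameter, any real symmetric discrete Laplacian, and $N_t\ge3$ time steps. The same identity applies directly to the unmodified preconditioner, for which the real eigenvalues lie in $[\frac12,1]$ and the nonreal ones obey a similar bound. As in the original theorem, the bounds for nonreal eigenvalues depend on the mesh. We also give a short proof of the unitary diagonalization of Wu and Liu, which requires that $N_t$ not be a multiple of 4.

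**Key words.** optimal control, wave equation, block-circulant preconditioner, parallel-in-time (PinT), quasi-definite matrix, eigenvalue bounds

**AMS subject classifications.** 65F08, 65F10, 15A22

## 1. Introduction

Optimal control of a time-dependent PDE couples a forward state equation with a backward adjoint equation, and its discretization produces one large saddle-point system for all time levels. Diagonalization in time [11] and block-circulant preconditioning [12] allow such all-at-once systems to be treated in parallel; see [5] for an overview. Wu and Liu [15] brought these techniques to the control of wave equations. In this paper, we simplify the eigenvalue analysis of their preconditioner.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $T,\gamma>0$. The model problem [10] is

$$
\min_{y,u}\ \frac12\|y-g\|^2_{L^2(\Omega\times(0,T))}+\frac\gamma2\|u\|^2_{L^2(\Omega\times(0,T))}
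\quad\text{subject to}\quad y_{tt}-\Delta y=f+u, \tag{1.1}
$$

with $y=0$ on $\partial\Omega$ and prescribed $y(\cdot,0)$ and $y_t(\cdot,0)$. In terms of the adjoint state $p=\gamma u$, the minimizer solves

$$
y_{tt}-\Delta y-\gamma^{-1}p=f,\qquad p_{tt}-\Delta p+y=g, \tag{1.2}
$$

where $p$ vanishes on $\partial\Omega$ and $p(\cdot,T)=p_t(\cdot,T)=0$.

Discretizing (1.2) gives a symmetric indefinite matrix $\mathcal A$, which Wu and Liu precondition by a matrix $\mathbb P$ with block-circulant blocks. Their main spectral result [15, Theorem 3.2] describes the eigenvalues of $\widehat{\mathbb P}^{-1}\mathcal A$, where $\widehat{\mathbb P}$ is an auxiliary matrix that shares its diagonal blocks with $\mathcal A$. Following [13], their proof eliminates half of the eigenvector, derives a quadratic equation for the eigenvalue, and applies the root formula. Real eigenvalues are handled by a second computation, and the modulus of a nonreal eigenvalue is estimated by splitting a quotient into three factors. The passage from $\widehat{\mathbb P}$ back to $\mathbb P$ rests on a norm estimate and a qualitative appeal to perturbation theory.

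Later work has taken other directions. Hon, Dong, and Serra-Capizzano [8] constructed positive definite preconditioners for the same system. For parabolic control problems, Bouillon, Samaey, and Meerbergen [3] computed the preconditioned eigenvalues explicitly in the self-adjoint case, and Fung and Hon [4] analyzed an $\epsilon$-circulant preconditioner. We know of no other proof of [15, Theorem 3.2].

Our proof uses no elimination, quadratic equation, or root formula. Completing the square in the quadratic form of a saddle-point matrix gives one identity (Lemma 3.1). This identity shows that the matrices are invertible and excludes real eigenvalues other than one. It also gives the modulus of a nonreal eigenvalue by a single division. Since the argument does not need the two matrices to share their diagonal blocks, it further yields explicit bounds for $\mathbb P^{-1}\mathcal A$ (Theorem 3.3), with no auxiliary preconditioner.

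The ingredients are classical. Quasi-definite matrices and their nonsingularity are treated by Vanderbei [14], and completing the square is the usual block factorization written for quadratic forms. An eigenvector belonging to a nonreal eigenvalue of a symmetric pencil annihilates both quadratic forms; see, e.g., [6]. The closest general analysis known to us is that of Benzi and Simoncini [2], who use the block factorization to study inexact constraint preconditioners; see also [1, Theorem 2.1]. Our contribution is to apply the identity to both matrices of the pencil at the same eigenvector. The rank count and the final comparison of quadratic forms in section 3.2 are those of [15], the latter in condensed form. All steps are proved below.

Section 2 defines the matrices and treats the unitary diagonalization. Section 3, which does not use the diagonalization, contains the eigenvalue analysis, and section 4 concludes. We write $^{\mathsf T}$ for the transpose, $^*$ for the conjugate transpose, and $X\preceq Y$ when $Y-X$ is positive semidefinite. The symbol $I$ denotes an identity matrix whose size is clear from the context.

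## 2. The PinT preconditioner

Throughout, $\gamma>0$, $N_t\ge3$, $\tau=T/N_t$, and the discrete Laplacian $\Delta_h\in\mathbb R^{N_x\times N_x}$ is symmetric. Let $B_1,B_2\in\mathbb R^{N_t\times N_t}$ be the lower triangular Toeplitz matrices with first columns $(1,-2,1,0,\dots,0)^{\mathsf T}$ and $(1,0,1,0,\dots,0)^{\mathsf T}$. Let $C_1,C_2$ be the circulant matrices with the same first columns. With $I_x$ the identity of order $N_x$, set

$$
L=\frac1{\tau^2}B_1\otimes I_x-\frac12B_2\otimes\Delta_h,\qquad
K=\frac1{\tau^2}C_1\otimes I_x-\frac12C_2\otimes\Delta_h, \tag{2.1}
$$

$$
\hat I=\operatorname{diag}(\tfrac12,1,\dots,1)\otimes I_x,\qquad
\check I=\operatorname{diag}(1,\dots,1,\tfrac12)\otimes I_x. \tag{2.2}
$$

Viewed as an $N_t\times N_t$ array of blocks, $L-K$ vanishes outside its first two block rows and outside its last two block columns.

After the state is scaled by $\sqrt\gamma$, the implicit leap-frog scheme [9] for (1.2) has the coefficient matrix $\mathcal M$ below, and the preconditioner of [15] is $\mathcal P$:

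$$
\mathcal M=\tau^2\begin{bmatrix}L&-\gamma^{-1/2}\hat I\\ \gamma^{-1/2}\check I&L^{\mathsf T}\end{bmatrix},\qquad
\mathcal P=\tau^2\begin{bmatrix}K&-\gamma^{-1/2}I\\ \gamma^{-1/2}I&K^{\mathsf T}\end{bmatrix}. \tag{2.3}
$$

### 2.1. Diagonalization in time

In this subsection only, assume that $N_t$ is not a multiple of 4. Put $\zeta_n=e^{2\pi\mathrm i(n-1)/N_t}$. The unitary Fourier matrix $\mathbb F=N_t^{-1/2}[\zeta_n^{k-1}]_{n,k=1}^{N_t}$ gives $C_j=\mathbb F^*\Lambda_j\mathbb F$, where

$$
\Lambda_1=\operatorname{diag}\big((1-\zeta_n)^2\big),\qquad \Lambda_2=\operatorname{diag}(1+\zeta_n^2).
$$

Thus $\Lambda_2$ is invertible, and $D:=\Lambda_1\Lambda_2^{-1}=\operatorname{diag}(1-1/\operatorname{Re}\zeta_n)$ is real. Write $\Lambda_2=U|\Lambda_2|$ with $U$ diagonal and unitary, and let $\Gamma=\mathrm i\tau^2\gamma^{-1/2}|\Lambda_2|^{-1}$.

Multiply $\mathcal P$ on the right by $\operatorname{diag}(C_2,C_2^{\mathsf T})^{-1}\otimes I_x$ and pass to the Fourier basis. As in [15], the result is $\Lambda\otimes I_x-\frac{\tau^2}2I\otimes\Delta_h$, where

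$$
\Lambda=\begin{bmatrix}D&-\tau^2\gamma^{-1/2}(\Lambda_2^*)^{-1}\\ \tau^2\gamma^{-1/2}\Lambda_2^{-1}&D\end{bmatrix}
=\begin{bmatrix}D&\mathrm iU\Gamma\\-\mathrm iU^*\Gamma&D\end{bmatrix}. \tag{2.4}
$$

Diagonalizing $\Lambda$ therefore decouples the preconditioning step into $2N_t$ spatial problems.

**Theorem 2.1** ([15, (2.10) and Theorem 2.1]). *Suppose that $N_t$ is not a multiple of 4, and let*

$$
S=\begin{bmatrix}I&-\mathrm iU\\-\mathrm iU^*&I\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}D+\Gamma&\\&D-\Gamma\end{bmatrix}.
$$

*Then $\Lambda=S\Sigma S^{-1}$, the matrix $S/\sqrt2$ is unitary, and $\operatorname{Cond}_2(S)=1$.*

*Proof.* We have $S=I-\mathrm iQ$, where $Q=\left[\begin{smallmatrix}0&U\\U^*&0\end{smallmatrix}\right]$ is Hermitian and $Q^2=I$. Hence $S^*S=I+Q^2=2I$. All blocks are diagonal and so commute, which gives

$$
\Lambda S=\begin{bmatrix}D+\Gamma&-\mathrm iU(D-\Gamma)\\-\mathrm iU^*(D+\Gamma)&D-\Gamma\end{bmatrix}=S\Sigma.\qquad\blacksquare
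$$

*Remark* 2.1. In [15], the off-diagonal blocks of $S$ are written as square roots of $-\Lambda_2^*\Lambda_2^{-1}$ and $-(\Lambda_2^*)^{-1}\Lambda_2$. The diagonal blocks of the equation $\Lambda S=S\Sigma$ force the branches $-\mathrm iU^*$ and $-\mathrm iU$, so our $S$ is the same matrix.

## 3. Eigenvalue analysis of the PinT preconditioner

Exchanging the block rows in (2.3) and dividing by $\tau^2$ turns $\mathcal M$ and $\mathcal P$ into the symmetric matrices $\mathcal A$ and $\mathbb P$. These and the auxiliary matrix $\widehat{\mathbb P}$ of [15] are given by

$$
\sqrt\gamma\,\mathcal A=\begin{bmatrix}\check I&\sqrt\gamma L^{\mathsf T}\\ \sqrt\gamma L&-\hat I\end{bmatrix},\quad
\sqrt\gamma\,\mathbb P=\begin{bmatrix}I&\sqrt\gamma K^{\mathsf T}\\ \sqrt\gamma K&-I\end{bmatrix},\quad
\sqrt\gamma\,\widehat{\mathbb P}=\begin{bmatrix}\check I&\sqrt\gamma K^{\mathsf T}\\ \sqrt\gamma K&-\hat I\end{bmatrix}. \tag{3.1}
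$$

The bounds are stated in terms of

$$
Z_M=\gamma M\check I^{-1}M^{\mathsf T}+\hat I,\qquad W_M=\gamma MM^{\mathsf T}+I\qquad(M=K,L),
$$

and

$$
W=W_K^{-1}W_L,\qquad \rho_{KL}=\frac{y^*W_Ly}{y^*W_Ky}\quad(y\ne0). \tag{3.2}
$$

The number $\rho_{KL}$ is a Rayleigh quotient of $W_K^{-1/2}W_LW_K^{-1/2}$, which is similar to $W$. Also, $\frac12I\preceq\hat I\preceq I\preceq\check I^{-1}\preceq2I$. Therefore

$$
\lambda_{\min}(W)\le\rho_{KL}\le\lambda_{\max}(W),\qquad \tfrac12W_M\preceq Z_M\preceq2W_M. \tag{3.3}
$$

### 3.1. Step I: Complete the square

A real matrix $H=\left[\begin{smallmatrix}E&M^{\mathsf T}\\M&-F\end{smallmatrix}\right]$ is called *quasi-definite* if $E$ and $F$ are symmetric positive definite. All three matrices in (3.1) are quasi-definite.

**Lemma 3.1.** *Let $H$ be quasi-definite, let $z=\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]$ be a nonzero complex vector with $z^*Hz=0$, and let $v=Ex+M^{\mathsf T}y$ be the first block of $Hz$. Then*

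$$
v^*E^{-1}v=y^*(ME^{-1}M^{\mathsf T}+F)y>0. \tag{3.4}
$$

*In particular, $v\ne0$, so every quasi-definite matrix is nonsingular.*

*Proof.* Expanding $v^*E^{-1}v$ gives

$$
v^*E^{-1}v-y^*(ME^{-1}M^{\mathsf T}+F)y=x^*Ex+2\operatorname{Re}(x^*M^{\mathsf T}y)-y^*Fy=z^*Hz=0.
$$

If $y=0$, then $x^*Ex=0$ and $z=0$. Hence $y\ne0$, and the common value in (3.4) is positive. ∎

### 3.2. Step II: Locate the spectrum of $\widehat{\mathbb P}^{-1}\mathcal A$

Let $\mathcal Az=\theta\widehat{\mathbb P}z$ with $z=\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]\ne0$.

(1) Suppose that $\theta$ is real. If $\theta\ne1$, then $(\mathcal A-\theta\widehat{\mathbb P})/(1-\theta)$ has the same diagonal blocks as $\mathcal A$. It is thus quasi-definite and cannot annihilate $z$. So $\theta=1$. Moreover, $\operatorname{rank}(\mathcal A-\widehat{\mathbb P})=2\operatorname{rank}(L-K)\le4N_x$, so the eigenspace for $1$ has dimension at least $(2N_t-4)N_x$.

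(2) Suppose that $\theta$ is not real. The numbers $z^*\mathcal Az$ and $z^*\widehat{\mathbb P}z$ are real and satisfy $z^*\mathcal Az=\theta z^*\widehat{\mathbb P}z$, so both vanish. If $v$ is the first block of $\sqrt\gamma\,\widehat{\mathbb P}z$, then $\theta v$ is the first block of $\sqrt\gamma\,\mathcal Az$. Lemma 3.1, applied to these two matrices, gives

$$
v^*\check I^{-1}v=y^*Z_Ky>0,\qquad |\theta|^2\,v^*\check I^{-1}v=y^*Z_Ly.
$$

Dividing, we get $|\theta|^2=y^*Z_Ly/y^*Z_Ky$, which lies in $[\frac14\rho_{KL},4\rho_{KL}]$ by (3.3).

This completes the proof of the main theorem.

**Theorem 3.2** ([15, Theorem 3.2]). *Let $\mathcal A$ and $\widehat{\mathbb P}$ be given by (3.1), with $\gamma>0$ and $N_t\ge3$. Let $\big(\theta,\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]\big)$ be any eigenpair of $\widehat{\mathbb P}^{-1}\mathcal A$.*

1. *The only possible real value of $\theta$ is $1$, and the geometric multiplicity of $1$ is at least $(2N_t-4)N_x$.*
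2. *For nonreal $\theta$, we have $y\ne0$,*

$$
|\theta|^2=\frac{y^*(\gamma L\check I^{-1}L^{\mathsf T}+\hat I)y}{y^*(\gamma K\check I^{-1}K^{\mathsf T}+\hat I)y},
\qquad\text{and}\qquad
\frac12\sqrt{\rho_{KL}}\le|\theta|\le2\sqrt{\rho_{KL}},
$$

*where $\rho_{KL}\in[\lambda_{\min}(W),\lambda_{\max}(W)]$ is defined in (3.2).*

### 3.3. Step III: Locate the spectrum of $\mathbb P^{-1}\mathcal A$

The preconditioner actually implemented in [15] leads to $\mathcal P^{-1}\mathcal M=\mathbb P^{-1}\mathcal A$. For this matrix, $x$ enters the first block equation through $\check I-\theta I$, and eliminating $x$ no longer produces a quadratic in $\theta$. The argument of Step II still applies. Let $\mathcal Az=\theta\mathbb Pz$ with $z=\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]\ne0$.

(1) Suppose that $\theta$ is real. The diagonal blocks of $\sqrt\gamma(\mathcal A-\theta\mathbb P)$ are $\check I-\theta I$ and $-(\hat I-\theta I)$. This matrix is quasi-definite for $\theta<\frac12$, and its negative is quasi-definite for $\theta>1$. Hence $\frac12\le\theta\le1$. Moreover, the upper half of $\mathcal A-\mathbb P$ vanishes outside its last two block rows, and the lower half vanishes outside its first two. Thus $\operatorname{rank}(\mathcal A-\mathbb P)\le4N_x$.

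(2) Suppose that $\theta$ is not real. As before, $z^*\mathcal Az=z^*\mathbb Pz=0$. With $v$ the first block of $\sqrt\gamma\,\mathbb Pz$, Lemma 3.1 gives

$$
v^*v=y^*W_Ky>0,\qquad |\theta|^2\,v^*\check I^{-1}v=y^*Z_Ly.
$$

Since $v^*v\le v^*\check I^{-1}v\le2v^*v$, it follows from (3.3) that $\frac14\rho_{KL}\le|\theta|^2\le2\rho_{KL}$.

We record these conclusions as follows.

**Theorem 3.3.** *Let $\mathcal A$ and $\mathbb P$ be given by (3.1), with $\gamma>0$ and $N_t\ge3$. Let $\big(\theta,\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]\big)$ be any eigenpair of $\mathbb P^{-1}\mathcal A$.*

1. *A real $\theta$ lies in $[\frac12,1]$, and the geometric multiplicity of $1$ is at least $(2N_t-4)N_x$.*
2. *For nonreal $\theta$, we have $y\ne0$ and*

$$
\frac12\sqrt{\rho_{KL}}\le|\theta|\le\sqrt{2\rho_{KL}},
$$

*where $\rho_{KL}\in[\lambda_{\min}(W),\lambda_{\max}(W)]$ is defined in (3.2).*

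The multiplicity bound improves the count $(2N_t-6)N_x$ given in [15] for this matrix. The theorem also implies $|\theta|\ge\frac12\min\{1,\sqrt{\lambda_{\min}(W)}\}$ for every eigenvalue, and the factor $\frac12$ cannot be increased. Indeed, as $\gamma\to0$ on a fixed mesh, $W\to I$ and $\mathbb P^{-1}\mathcal A\to\operatorname{diag}(\check I,\hat I)$, which has the eigenvalue $\frac12$.

*Remark* 3.1. The comparison of $\mathbb P$ with $\widehat{\mathbb P}$ in [15, Theorem 3.1] is not needed above, but it too has a short proof. The square of $\mathbb P$ is block diagonal, a fact also exploited in [8]:

$$
\gamma\,\mathbb P^2=\operatorname{diag}(I+\gamma K^{\mathsf T}K,\ I+\gamma KK^{\mathsf T})\succeq I.
$$

As $\mathbb P$ is symmetric, $\|\mathbb P^{-1}\|_2\le\sqrt\gamma$. Since $\|\widehat{\mathbb P}-\mathbb P\|_2=1/(2\sqrt\gamma)$, every eigenvalue $\lambda$ of $\mathbb P^{-1}\widehat{\mathbb P}$ satisfies

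$$
|\lambda-1|\le\|\mathbb P^{-1}\widehat{\mathbb P}-I\|_2\le\tfrac12 .
$$

## 4. Conclusions

We have derived the eigenvalue theorem of Wu and Liu, with its original constants, from a single identity for quasi-definite matrices. The same identity bounds the spectrum for the preconditioner that is used in computations. Apart from the multiplicity counts, both proofs work for arbitrary real square matrices $K$ and $L$ of the same size. In particular, they require neither the invertibility of $K$ nor a diagonalization of $\Delta_h$.

The bounds for nonreal eigenvalues still involve the spectrum of $W$, so the question of tight bounds raised in [15] is not settled here. We also make no claim about the convergence rate of GMRES, which eigenvalues alone do not determine [7].
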